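# Spare Yet Not Idle: What an Over-Wide Shared Subspace Learns in Federated Actor–Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated actor–critic learns a shared subspace and one linear head per agent. Its existing analysis sets the width of the subspace equal to the rank $r$ of the agents' value functions. We ask what the surplus directions learn when the width is larger. Once the critics are exact, the expected update leaves these directions where they are. We prove that sampling noise moves them along an explicit deterministic flow, over $\zeta^{-2}$ rounds for stepsize $\zeta$. This holds under Markovian sampling, with heterogeneous and non-reversible kernels, and with an actor running near a stable policy. For many reversible agents with isotropic noise, the flow descends a sum of log-determinants. For a common reversible kernel, its limit is the top eigenspace of the successor representation, compressed to the complement of the value functions. The limit is reached from almost every initialization, with squared error $\tilde O(T^{-1/2})+O(K^{-2})$ for $K$ agents and $T$ rounds, and no auxiliary task is used. With few agents the drift can reverse. For a single agent with a constant value function, we find the exact stepsize ratio below which it learns the roughest modes of its environment instead of the smoothest.

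## 1 Introduction

A shared representation is useful partly because it serves tasks it was not trained on. Wang, Yang and Su [1] propose pFedAC, in which $K$ agents learn an orthonormal trunk with personal critic heads and policies. Their theory requires the value functions to span the whole trunk, so its width is at most $K$. Their experiments share a trunk of width 256 among six clients, and report that it transfers to new tasks. This suggests a question: *what does the trunk learn in the directions that no agent needs?*

Analyses at the exact rank [1, 2, 3] do not address it, because the diversity constant that drives their contraction is zero on the surplus directions. Work on temporal-difference (TD) representations obtains spectral features by supplying extra signal. Lyle et al. [4] use infinitely many frozen random heads, and observe that trained heads may shrink to zero and halt feature learning. Le Lan et al. [5] use one auxiliary reward per state, and Tang and Munos [6] use random rewards. Kumar et al. [7] derive a stability condition for TD with injected noise, but do not determine the representation to which it converges.

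The mechanism studied here is as follows. The head of a surplus direction has mean near zero and variance of order $\zeta$. The expected trunk update is quadratic in that head, so each round moves the trunk systematically by order $\zeta^2$. At the stepsize $\zeta\asymp T^{-1/2}$ prescribed in [1], the total movement is of order one.

**Contributions.**

- We derive the flow of the surplus directions. We show that pFedAC tracks it within $\tilde O(\sqrt\zeta)$ and stays near its sinks for any polynomial number of rounds (Theorem 1).
- For many heterogeneous reversible agents with isotropic noise, we identify the objective that the flow minimizes (Theorem 2). It can select a different subspace than the averaged environment would.
- We prove convergence to the leading eigenvectors of the compressed successor representation (Theorem 3). Unlike the results in [4, 5, 6], this concerns the sampled single-timescale algorithm, with finitely many trained heads and no added rewards.
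- We show that the number of agents and the stepsize ratio can reverse the outcome, with an exact threshold for one agent (Theorem 4).

Appendix B discusses related work and credits the techniques we use.

## 2 Preliminaries

**Markov decision processes.** Agent $k\in[K]$ has a finite MDP with kernel $\mathsf P^k$, reward $R^k$ and discount $\gamma\in(0,1)$. As in [1], its value function under the policy $\pi_\theta$ is $\phi(\cdot)^\top z^k(\theta)$, for known features $\phi(s)\in\mathbb R^d$.

**TD drift and noise.** For a rollout $(s_0,a_0,\dots,s_L)$ and $v\in\mathbb R^d$, let

$$\delta(v)=\sum_{i=0}^{L-1}\gamma^iR^k(s_i,a_i)+(\gamma^L\phi(s_L)-\phi(s_0))^\top v .$$

The Bellman equation gives

$$\mathbb E[\delta(z^k(\theta))\mid s_0]=0\quad\text{for every }s_0. \tag{1}$$

Fix reference policies $\theta^k_\star$ and write $z^k=z^k(\theta^k_\star)$. For stationary rollouts under $\theta^k_\star$, define

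$$A_k=\mathbb E[\phi(s_0)(\phi(s_0)-\gamma^L\phi(s_L))^\top],\qquad \Gamma_k=\mathbb E[\delta(z^k)^2\phi(s_0)\phi(s_0)^\top].$$

Our $A_k$ is the negative of the matrix in [1]. It is symmetric if the chain is reversible.

**Successor representation.** With one-hot features, $L=1$ and a symmetric transition matrix $\mathsf P$, we have $A_k^{-1}=d\,(I-\gamma\mathsf P)^{-1}$. Up to scale this is the successor representation [12], whose leading eigenvectors are the proto-value functions [13]. We use the same name for $A_k^{-1}$ in general.

We write $\operatorname{Sym}M=M+M^\top$, and $P_\perp=I-P$ for a projector $P$. Matrix inner products are Frobenius.

## 3 Problem Formulation

Let $Z=[z^1,\dots,z^K]$. Its column space $\mathcal B^*$ has dimension $r\ge0$, orthonormal basis $B^*$ and projector $P^*$. The trunk has width $p$, where $r<p<d$, and we put $q=p-r$.

A trunk represents every value function exactly if and only if its projector is $P^*+\Pi$ with

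$$\Pi\in\mathbb G:=\{\text{orthogonal projectors of rank }q\text{ with }\Pi P^*=0\}.$$

We call $\Pi$ the **surplus**, and write $Q=I-P^*-\Pi$. For a nearly exact trunk with projector $P$, the surplus $\Pi(P)$ is the projector onto $\operatorname{ran}P\cap\mathcal B^{*\perp}$. Our goal is to determine which $\Pi$ the algorithm selects.

## 4 Algorithm: pFedAC with an Over-Wide Subspace

We run Algorithm 1 of [1] with $B_t\in\mathbb R^{d\times p}$, absorbing its factor $1/L$ into $\zeta$.

**Critic.** In round $t$, agent $k$ extends its trajectory by $L$ steps and forms $h_t^k=\delta(B_t\omega_t^k)\phi(s^k_{t,0})$. Then

$$\omega^k_{t+1}=\operatorname{Proj}\big(\omega_t^k+c\zeta B_t^\top h_t^k\big),\qquad B_{t+1}=\operatorname{QR}\Big(B_t+\frac\zeta K\sum_k(I-B_tB_t^\top)h_t^k\omega_t^{k\top}\Big).$$

Here $c>0$ is fixed, Proj projects onto the ball of radius $U_\omega$, and the triangular QR factor has positive diagonal.

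**Actor.** The policy update is $\theta^k_{t+1}=\theta_t^k+c_\theta\zeta g_t^k$. The direction $g_t^k$ is computed on a separate trajectory that resets with probability $1-\gamma$ per step. We use only that it is a smooth function of $\theta^k_t$ and $B_t\omega_t^k$, given that trajectory. If $c_\theta=0$, then $\theta\equiv\theta_\star$ and we drop $\theta$ from the state.

**Mean dynamics.** Put $P=BB^\top$, $v^k=B\omega^k$ and $x^k=v^k-z^k(\theta^k)$. Let $V$, $X$ and $H$ have columns $v^k$, $x^k$ and $h^k$. The state $w=(P,V,\theta)$ ranges over the manifold $\mathcal N=\{PV=V,\ \|v^k\|<U_\omega\}$. To first order, a round adds $\zeta f$ to $w$, where

$$f=\big(\operatorname{Sym}E,\ \ cPH+EV,\ \ c_\theta g\big),\qquad E=P_\perp HV^\top/K. \tag{2}$$

Let $\bar f(w)$ be the stationary mean of $f$. The exact solutions form the manifold

$$\mathcal M=\{w_\Pi=(P^*+\Pi,Z,\theta_\star):\Pi\in\mathbb G\}.$$

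Call $w_0$ **admissible** if the solution of $\dot w=\bar f(w)$ from $w_0$ stays in $\mathcal N$ and converges to $\mathcal M$. Let $\Phi(w_0)\in\mathbb G$ be the surplus of its limit.

**Proposition 1.** *Let $c_\theta=0$. Let the $A_k$ be symmetric with spectra in $[a_-,a_+]\subset(0,\infty)$, put $\kappa=a_+/a_-$, and let $U_\omega>\kappa\max_k\|z^k\|$. If the $A_k$ are equal, or if $p>(1+\kappa^2)r$, then almost every $w_0\in\mathcal N$ is admissible.*

This auxiliary fact is of a known type [18, 19]. We prove it in Appendix H for completeness.

## 5 Convergence Analysis

**Assumption 1 (Exploration).** $\|\phi(s)\|\le1$, and $x^\top A_kx\ge\lambda\|x\|^2$ for some $\lambda>0$.

**Assumption 2 (Ergodicity and smoothness).** $\pi_\theta(a|s)$ is positive and smooth in $\theta$. Each induced state chain has one recurrent class, which is aperiodic.

**Assumption 3 (Projection radius).** $\|z^k\|<U_\omega$ for all $k$.

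**Assumption 4 (Actor).** Either $c_\theta=0$, or all of the following hold:

- $z^k(\theta)\in\mathcal B^*$ for every $\theta$, as in [1].
- With exact critics, the mean actor update vanishes at $\theta_\star$ and has a Hurwitz Jacobian there.
- $c_\theta$ is below the positive threshold of Appendix C.3.

Let $\nu_1\ge\dots\ge\nu_K$ be the eigenvalues of $Z^\top Z/K$, so that $\nu_r>0$ and $\nu_j=0$ for $j>r$.

### 5.1 Main Convergence Results

Let $\mathcal A$ and $\boldsymbol\Gamma$ act on $\mathbb R^{d\times K}$ by multiplying column $k$ by $A_k$ and by $\Gamma_k$, respectively. For $\Pi\in\mathbb G$, define

$$\mathcal GX=c(I-Q)X+QXZ^\top Z/K,\qquad\mathcal T=\operatorname{ran}\mathcal G .$$

When $c_\theta=0$, let $\mathcal C$ be the solution on $\mathcal T$ of

$$\mathcal G\mathcal A\mathcal C+\mathcal C\mathcal A^\top\mathcal G=\mathcal G\boldsymbol\Gamma\mathcal G. \tag{3}$$

Thus $\zeta\mathcal C$ is, to first order, the stationary covariance of the linearized critic errors. When $c_\theta>0$, use (9) in place of (3). Let $C_k(\Pi)$ be the diagonal block belonging to $x^k$. The **surplus field** is

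$$F(\Pi)=-\operatorname{Sym}\Big[Q\,\frac1K\sum_kA_kC_k(\Pi)\,\Pi\Big]. \tag{4}$$

Denote its flow on $\mathbb G$ by $\varphi_\tau$.

Fix an admissible $w_0$ and $m\ge3$, and put

$$\ell=\log(1/\zeta),\qquad\varepsilon=\sqrt\zeta\,\ell^3,\qquad t_1=\lceil\ell^2/\zeta\rceil,\qquad\Pi_t=\Pi(P_t).$$

"With high probability" (w.h.p.) means with probability at least $1-\zeta^m$, for all sufficiently small $\zeta$. The constants $C,b>0$ may depend on the instance, $c$, $c_\theta$, $m$ and $w_0$, but not on $\zeta$ or $t$. The constant $C_0$ depends only on $d,c,\lambda$ and bounds for $\nu_1$, $1/\nu_r$ and $\max_k\|\Gamma_k\|$. In particular, it does not depend on $K$.

**Lemma 1 (Critic errors).** *W.h.p., $\|\Pi_{t_1}-\Phi(w_0)\|\le C\varepsilon$, and*

$$\|X_t\|^2+\|\theta_t-\theta_\star\|^2+\|P_t-P^*-\Pi_t\|^2\le C\zeta\ell^2\qquad(t_1\le t\le\zeta^{-m}).$$

**Lemma 2 (Surplus drift).** *Fix a smooth $\psi:\mathbb G\to\mathbb R$. W.h.p., for all $t_1\le t\le t'\le\zeta^{-m}$,*

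$$\Big|\psi(\Pi_{t'})-\psi(\Pi_t)-\zeta^2\sum_{j=t}^{t'-1}\langle\operatorname{grad}\psi,F\rangle(\Pi_j)\Big|\le C_\psi\,\varepsilon\,\big(1+\zeta^2(t'-t)\big).$$

When $K$ is large, the trunk barely reacts to the noise of any one agent. With $P=P^*+\Pi$, let $C_k^0$ be the solution on $\operatorname{ran}P$ of

$$PA_kC_k^0+C_k^0A_k^\top P=cP\Gamma_kP. \tag{5}$$

Let $F^0$ be the field (4) with $C_k^0$ in place of $C_k$.

**Lemma 3 (Many agents).** *If $c_\theta=0$, then $\|F-F^0\|_{C^1}\le C_0r/K$.*

**Theorem 1 (Surplus flow).** *Under Assumptions 1–4, the following hold w.h.p.*

*(a) For fixed $\tau>0$ and all $t_1\le t\le\tau\zeta^{-2}$, we have $\|\Pi_t-\varphi_{\zeta^2t}(\Phi(w_0))\|\le C_\tau\varepsilon$.*

*(b) If $\varphi_\tau(\Phi(w_0))$ converges to a hyperbolic sink $\Pi_\infty$ of $F$, then*

$$\|B_tB_t^\top-P^*-\Pi_\infty\|\le Ce^{-b\zeta^2t}+C\varepsilon\qquad(t_1\le t\le\zeta^{-m}). \tag{6}$$

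So the stepsize $\zeta\asymp T^{-1/2}$ is critical. If $\zeta^2T\to0$, the surplus stays where the initial transient left it. If $\zeta^2=\log T/(4bT)$, the square of (6) is $\tilde O(T^{-1/2})$ at $t=T$.

The remaining theorems identify the limit. We state them for $c_\theta=0$, and Corollary 1 restores the actor.

**Theorem 2 (Implicit objective).** *Let each $A_k$ be symmetric and let $\Gamma_k=\sigma_k^2I$. For an orthonormal basis $B$ of $\operatorname{ran}(P^*+\Pi)$, put*

$$\Psi(\Pi)=\frac1K\sum_k\sigma_k^2\log\det(B^\top A_kB).$$

*Then $F^0=-\frac c2\operatorname{grad}\Psi$. Moreover, w.h.p., for $2t_1\le T\le\zeta^{-m}$,*

$$\frac1{T-t_1}\sum_{t=t_1}^{T-1}\|\operatorname{grad}\Psi(\Pi_t)\|^2\le\frac C{\zeta^2T}+C\varepsilon+\frac{C_0r^2}{K^2}.$$

For a symmetric $A\succ0$, suppose that $P^*_\perp A^{-1}P^*_\perp$ has distinct eigenvalues on $\mathcal B^{*\perp}$. Let $\Pi_{\rm top}$ and $\Pi_{\rm bot}$ project onto its top and bottom $q$ eigenvectors there. Theorems 3 and 4 concern such an $A$.

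**Theorem 3 (Successor representation).** *Fix $\Gamma\succ0$. Suppose that $\Gamma$ is a multiple of $I$, or that $A\mathcal B^*\subseteq\mathcal B^*$. Put*

$$\eta=\frac rK+\frac1K\sum_k\|A_k-A\|+\Big\|\frac1K\sum_k\Gamma_k-\Gamma\Big\|.$$

*There are $\eta_0,C_1>0$, depending only on $A,\Gamma,\mathcal B^*$ and the parameters of $C_0$, with the following property. If $\eta\le\eta_0$, there is a $\Pi_\infty$ with $\|\Pi_\infty-\Pi_{\rm top}\|\le C_1\eta$ such that (6) holds w.h.p. for almost every admissible $w_0$.*

Suppose the agents share a reversible chain and their average noise is isotropic. Then $\eta=r/K$, and Proposition 1 gives admissibility. Almost every initialization therefore yields

$$\|B_TB_T^\top-P^*-\Pi_{\rm top}\|^2=\tilde O(T^{-1/2})+O(K^{-2}).$$

**Remark 1 (Transfer and variance).** For reversible chains, $z^\top Az$ is the energy that TD minimizes [14]. The worst squared error of a frozen trunk on a new value function of unit energy is

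$$\sup_{z^\top Az\le1}\|P_\perp z\|^2=\|P_\perp A^{-1}P_\perp\|.$$

By Courant–Fischer, $\Pi_{\rm top}$ minimizes this over $\mathbb G$. Noise thus completes the value functions to a minimax-optimal trunk. This has a cost. In Theorem 2, $\det(B^\top C_k^0B)\propto1/\det(B^\top A_kB)$, so descending $\Psi$ increases the weighted log-volume of the critics' fluctuations.

**Theorem 4 (Reversal).** *Let $A_k=A$ and $\Gamma_k=\sigma^2I\ne0$ for all $k$. Let $A\mathcal B^*\subseteq\mathcal B^*$, and let $\kappa$ be the condition number of $A$. Put*

$$\chi_j=\frac{c-\nu_j}{c+\nu_j},\qquad\chi_\pm=\sum_{j=1}^K\max(\pm\chi_j,0).$$

*For almost every admissible $w_0$, the bound (6) holds w.h.p. with*

$$\Pi_\infty=\Pi_{\rm top}\ \text{ if }\chi_+>\kappa\chi_-,\qquad\qquad\Pi_\infty=\Pi_{\rm bot}\ \text{ if }\chi_->\kappa\chi_+ .$$

*In particular:*

1. *If $K\ge(1+\kappa)r$, the limit is $\Pi_{\rm top}$ for every $c$.*
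2. *If $K<(1+1/\kappa)r$, the limit is $\Pi_{\rm bot}$ for all small $c$.*
3. *If $K=r=1$, the limit is $\Pi_{\rm top}$ for $c>\|z^1\|^2$ and $\Pi_{\rm bot}$ for $c<\|z^1\|^2$. At $c=\|z^1\|^2$, the field $F$ vanishes identically.*

**Corollary 1 (Running actor).** *For a fixed instance satisfying Assumption 4, Theorems 2–4 remain valid for all small $c_\theta>0$. The bound in Theorem 2 gains a term $O(c_\theta^2)$, and the limits in Theorems 3 and 4 gain an error $O(c_\theta)$.*

## 6 Examples

These examples are exact calculations with $L=1$. In each, the action is a fair coin that adds $\pm1$ to a constant reward $\bar R$ and does not affect transitions. The rewards therefore say nothing about the geometry of the states.

### 6.1 Collaboration turns rough features into smooth ones

Take one-hot features and the simple random walk on a path of $d$ states, holding with probability $1/2$ at the ends. Its eigenvectors are the cosine modes. For $\bar R\ne0$, the space $\mathcal B^*$ consists of the constants, and Theorem 4 applies with $\kappa\le(1+\gamma)/(1-\gamma)$.

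A lone agent with $c<d\bar R^2/(1-\gamma)^2$ learns the $q$ highest frequencies. With $K\ge2/(1-\gamma)$ copies of that agent and the same stepsizes, the trunk learns the $q$ lowest nonconstant frequencies. For $\bar R=0$, it learns the $p$ lowest frequencies for every $K$ and $c$, although every value function is zero.

### 6.2 The averaged environment gives the wrong answer

Take states $\{\pm1\}^2$, features $\phi(s)=s/\sqrt2$, $\bar R=0$, $p=1$ and $\gamma=0.95$. Flipping coordinate $i$ independently with probability $\alpha_i$ gives $A=\frac12\operatorname{diag}(1-\gamma+2\gamma\alpha_i)$. Choose two agents with

$$A_1=\operatorname{diag}(1,4)/24,\qquad A_2=\operatorname{diag}(12,8)/24 .$$

The slowest mode of their average is $e_2$. Since $r=0$, we have $F=F^0$. For a trunk $u$ with $\xi=u_1^2$, the objective $\Psi$ is an increasing affine function of $\log(4-3\xi)+\log(8+4\xi)$. This has negative derivative on $[0,1]$, so the trunk converges to $e_1$.

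### 6.3 Without reversibility the trunk may never settle

Take a biased lazy walk on a 3-cycle, with $\phi(j)=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, $\bar R=0$ and $p=1$. Then $\Gamma=I/2$ and $A=a_1I+a_2\mathsf J$, where $\mathsf J$ is a quarter turn and $a_2\ne0$. The surplus flow is $\dot u=-\frac{ca_2}{4a_1}\mathsf Ju$, a rotation at constant speed.

## 7 Conclusion and Discussions

Directions of a shared trunk that no agent needs are still trained, by sampling noise. For reversible dynamics with isotropic noise, many agents turn them into features that are optimal for transfer, while a single agent can do the opposite. Two questions remain open: the long-run behavior of (4) far from reversibility, and the range of parameters between the two conditions of Theorem 4.

# Appendices

## A Limitations

The state spaces are finite and the trunk is linear. The constant $C$ and the required smallness of $\zeta$ depend on the instance, including $K$ and $d$. Theorems 2–4 need exact or approximate reversibility, together with their stated conditions on the noise and on $\mathcal B^*$. Outside Proposition 1, admissibility is a hypothesis, although it always holds near $\mathcal M$. We do not claim that this mechanism explains the neural experiments of [1].

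## B Related Work

**Representations learned by TD.** Spectral features arise in [4, 5, 6] from deterministic dynamics with frozen or exactly solved heads. Le Lan et al. [5] show that non-leading invariant subspaces are unstable. They also observe rotation on a 3-cycle, and Section 6.3 is a noise-driven counterpart of that example. The closest idea to ours is in DR3 [7], where a Lyapunov equation for the noise defines an implicit regularizer at TD fixed points.

**Noise along a manifold of solutions.** The time scale $\zeta^{-2}$ is known from Katzenberger's weak limit theorem [8] and from work on SGD [9, 10, 11]. Noise-driven diffusion of representations is studied in [23]. What we add is the field (4) under Markovian sampling, its objective, its global limit and its reversal.

**Techniques.** Poisson corrections come from stochastic approximation [15], and the passage from finite windows to attractors follows [22]. The critical points of the Rayleigh trace are classical [21].

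## C Notations and Preliminary Results

All $O(\cdot)$ bounds are deterministic while the iterates stay in the region under discussion. Martingales are stopped on leaving that region. Smooth functions on a manifold are extended to a tubular neighborhood.

### C.1 One round

On a compact subset of $\mathcal N$, Proj is inactive for small $\zeta$. The input to QR is $(I+\zeta E)B$. Its Gram matrix is $I+O(\zeta^2)$ because $PE=0$, so the triangular factor is $I+O(\zeta^2)$. Hence

$$\operatorname{ran}P_{t+1}=(I+\zeta E_t)\operatorname{ran}P_t,\qquad w_{t+1}=w_t+\zeta f_t+O(\zeta^2).$$

Let $S_t$ collect the starting states of all trajectories in round $t$. Let $\mathbb E_t$ condition on the history up to the start of that round. For fixed $\theta$, the kernel $\mathcal K_\theta$ of $S_t$ is smooth in $\theta$ and has a unique stationary law. So the Poisson equation

$$(I-\mathcal K_\theta)\hat f(w,\cdot)=\mathbb E[f\mid w,S=\cdot\,]-\bar f(w)$$

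has a centered solution that is smooth in $w$. Then

$$n_{t+1}=f_t-\bar f(w_t)+\hat f(w_t,S_{t+1})-\hat f(w_t,S_t)$$

is a bounded martingale difference. For $u\in C^2$, put $\tilde u_t=u(w_t)+\zeta Du(w_t)\hat f(w_t,S_t)$. Taylor's formula gives

$$\tilde u_{t+1}-\tilde u_t=\zeta Du(w_t)\big[\bar f(w_t)+n_{t+1}\big]+O(\zeta^2\|u\|_{C^2}). \tag{7}$$

### C.2 Geometry near the solutions

Put $\vartheta=\theta-\theta_\star$ and $y=(X,\vartheta)$. Let $\mathcal P$ be the orthogonal projector onto $\mathcal T$, so that $(I-\mathcal P)X=QX(I-Z^+Z)$.

**Lemma 4.** *For small $\|y\|$, the surplus $\Pi=\Pi(P)$ is a smooth function of $w$, and:*

*(a) $w=w_\Pi+O(\|y\|)$ and $(I-\mathcal P)X=O(\|y\|^2)$.*

*(b) There is a matrix $\tilde Q_t=Q_t+O(\|y_t\|)$, determined by $w_t$, such that*

$$\Pi_{t+1}-\Pi_t=\frac\zeta K\operatorname{Sym}[\tilde Q_tH_tX_t^\top\Pi_t]+O(\zeta^2\|y_t\|).$$

*Proof.* (a) Near $\theta_\star$, the matrix $Z(\theta)=V-X$ has column space $\mathcal B^*$. Also $P_\perp Z(\theta)=-P_\perp X$. Hence $P_\perp P^*=O(\|y\|)$, and

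$$\Pi=P-PB^*(B^{*\top}PB^*)^{-1}B^{*\top}P=P-P^*+O(\|y\|).$$

The same identity gives $P_\perp X(I-Z(\theta)^+Z(\theta))=0$. Replacing $P_\perp$ by $Q$ and $Z(\theta)$ by $Z$ changes the left side by $O(\|y\|^2)$.

(b) Let $U$ be an orthonormal basis of $\operatorname{ran}\Pi_t$. Since $Z(\theta)^\top U=0$,

$$EU=P_\perp HX^\top U/K=O(\|y\|).$$

The map $\mathsf O(P)=I-PB^*(B^{*\top}PB^*)^{-1}B^{*\top}$ fixes $U$ and sends $\operatorname{ran}P$ into $\operatorname{ran}P\cap\mathcal B^{*\perp}$. So $\operatorname{ran}\Pi_{t+1}$ is spanned by

$$\mathsf O(P_{t+1})(U+\zeta EU)=U+\zeta\mathsf O(P_t)EU+O(\zeta^2\|y\|).$$

The projector onto the span of $U+\Delta$ is $\Pi+\operatorname{Sym}[(I-\Pi)\Delta U^\top]+O(\|\Delta\|^2)$. Take $\tilde Q=(I-\Pi)\mathsf O(P)P_\perp$, which equals $Q$ on $\mathcal M$. ∎

### C.3 Linearization

Let $\mathcal H_0=\mathcal G\mathcal A\mathcal P+(I-\mathcal P)$. On $\mathcal T$, the spectrum of $\mathcal G$ lies in $[g_-,g_+]$, where $g_-$ and $g_+$ are the extremes of $c,\nu_1,\dots,\nu_r$. Along $\dot X=-\mathcal G\mathcal AX$ in $\mathcal T$, the form $\langle X,\mathcal G^{-1}X\rangle$ has derivative at most $-2\lambda\|X\|^2$. Therefore

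$$\|e^{-\tau\mathcal H_0}\|\le\sqrt{g_+/g_-}\;e^{-\tau\min(1,\lambda g_-)}. \tag{8}$$

Let $J=DZ(\theta_\star)$. Write the mean actor direction as $D_1X+D_2\vartheta+O(\|y\|^2)$, where $D_2$ is Hurwitz by Assumption 4. By (1), (2) and Lemma 4(a), the mean dynamics satisfy $\dot y=-\mathcal Hy+O(\|y\|^2)$, with

$$\mathcal H=\begin{pmatrix}\mathcal H_0+c_\theta JD_1&c_\theta JD_2\\-c_\theta D_1&-c_\theta D_2\end{pmatrix}.$$

Add the standard quadratic Lyapunov functions of $-\mathcal H_0$ and $D_2$. Along $\dot y=-\mathcal Hy$, their sum has derivative at most

$$-\|X\|^2-c_\theta\|\vartheta\|^2+O(c_\theta)(\|X\|^2+\|X\|\|\vartheta\|).$$

This is negative definite for $c_\theta$ below a threshold that is uniform on $\mathbb G$. So $-\mathcal H$ is Hurwitz.

Let $\Omega(w,S)$ be the conditional covariance of $Dy(w)n_{t+1}$, and let $\Omega(\Pi)$ be its stationary mean at $w_\Pi$. At $w_\Pi$, the columns of $H$ are conditionally independent, and (1) shows that they are conditionally centered. So the $V$-component of $n_{t+1}$ is $\mathcal GH$. The $\theta$-component depends only on the independent actor trajectories. Hence, for a fixed matrix $\Gamma_{\rm act}$,

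$$\Omega(\Pi)=\begin{pmatrix}\mathcal G\boldsymbol\Gamma\mathcal G&0\\0&0\end{pmatrix}+c_\theta^2\begin{pmatrix}-J\\I\end{pmatrix}\Gamma_{\rm act}\begin{pmatrix}-J\\I\end{pmatrix}^{\!\top}.$$

We define $\mathcal C(\Pi)$ by

$$\mathcal H\mathcal C+\mathcal C\mathcal H^\top=\Omega(\Pi). \tag{9}$$

Without the actor, this is (3).

### C.4 Results used from the literature

**(R1)** [16; 8, Section 3]. Let a compact smooth manifold consist of zeros of a smooth vector field, and let all transverse eigenvalues have negative real part. Then its basin is open, every orbit in the basin converges to a point, and the limit map is $C^2$.

This applies to $\mathcal M$ by C.3 and Lemma 4(a). Since $\Phi(w_\Pi)=\Pi$ and $\Phi$ is constant along orbits, $\Phi$ is a submersion. Preimages of null sets under $\Phi$ are therefore null.

**(R2)** (Łojasiewicz's theorem and the center-stable manifold theorem; see [17]). Bounded orbits of a real-analytic gradient flow converge. The initial points whose limit has a negative Hessian eigenvalue form a null set.

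**(R3)** [20]. Let $N$ be symmetric with $NM+M^\top N\prec0$. Then $M$ has no eigenvalue on the imaginary axis. It has as many eigenvalues in the right half-plane as $N$ has negative eigenvalues.

## D Proof of Lemma 1 (Critic Errors)

Let $M(\Pi)$ solve $\mathcal H^\top M+M\mathcal H=I$, and put $\Lambda=y^\top M(\Pi)y\asymp\|y\|^2$. Since $\bar f=O(\|y\|)$, we have $D\Lambda\,\bar f=-\|y\|^2+O(\|y\|^3)$. Choose $\rho_0$ so that $\mathcal U=\{\Lambda\le\rho_0^2\}$ is a compact neighborhood of $\mathcal M$ in $\mathcal N$ on which $D\Lambda\,\bar f\le-2b\Lambda$.

*Entry.* The mean orbit of $w_0$ reaches $\sqrt\Lambda\le\rho_0/4$ at some time $\tau_0$. Put $t_0=\lceil\tau_0/\zeta\rceil$ and apply (7) to the coordinate functions. By Azuma's inequality, the martingale sums up to $t_0$ are at most $\sqrt\zeta\,\ell$, except with probability $O(e^{-\ell^2/C})$. By Gronwall's inequality, the iterates then stay within $O(\sqrt\zeta\,\ell)$ of the mean orbit. So $\sqrt{\Lambda(w_{t_0})}\le\rho_0/2$.

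*Confinement.* Take $u=\sqrt{\Lambda+\zeta}$. On $\mathcal U$,

$$\|Du\|\le C,\qquad\|u\|_{C^2}\le C\zeta^{-1/2},\qquad Du\,\bar f\le-bu+b\sqrt\zeta .$$

Until the iterates leave $\mathcal U$, (7) gives

$$\tilde u_{t+1}\le(1-b\zeta)\tilde u_t+\zeta Du(w_t)n_{t+1}+C\zeta^{3/2}.$$

Unroll this recursion. The martingale weights satisfy $\sum_j\zeta^2(1-b\zeta)^{2j}\le\zeta/b$. Azuma's inequality and a union bound over $t\le\zeta^{-m}$ give

$$u(w_t)\le(1-b\zeta)^{t-t_0}u(w_{t_0})+C\sqrt\zeta\,\ell .$$

The failure probability is smaller than every power of $\zeta$. Thus the iterates do not leave $\mathcal U$, and $\|y_t\|\le C\sqrt\zeta\,\ell$ for $t\ge t_1$. Lemma 4(a) gives the bound on $P_t$.

*Initial surplus.* Apply (7) to $u=\Phi$, for which $D\Phi\,\bar f=0$. W.h.p.,

$$\|\Phi(w_{t_1})-\Phi(w_0)\|\le C(\zeta\sqrt{t_1}\,\ell+\zeta^2t_1)\le C\varepsilon .$$

Finally, $\Phi$ and $\Pi$ agree on $\mathcal M$, so they differ by $O(\|y\|)$. ∎

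## E Proof of Lemma 2 (Surplus Drift)

Put $\rho=\sqrt\zeta\,\ell$. Stop at the first $t\ge t_1$ with $\|y_t\|>C\rho$. By Lemma 1, w.h.p. this does not happen by round $\zeta^{-m}$.

Write $a_t\simeq a'_t$ if, w.h.p., the sum of $a_t-a'_t$ over every interval of at most $\zeta^{-2}$ rounds is $O(\varepsilon)$. Three kinds of terms are $\simeq0$:

- terms of size $O(\zeta\rho^3)$, which include those of size $O(\zeta^2\rho)$;
- martingale differences of size $O(\zeta\rho)$, by Azuma's inequality and a union bound;
- differences $e_{t+1}-e_t$ with $e_t=O(\rho)$.

*Step 1: averaging the states.* Let $a_t$ be adapted, with $a_t=O(\zeta\rho^2)$ and $a_{t+1}-a_t=O(\zeta\rho^3)$. Let $h$ be a function of $S$ with stationary mean $\bar h$ under $\theta_\star$. We claim that

$$a_th(S_t)\simeq a_t\bar h. \tag{10}$$

Let $\hat h$ solve $(I-\mathcal K_{\theta_\star})\hat h=h-\bar h$. Then

$$h(S_t)-\bar h=[\hat h(S_t)-\hat h(S_{t+1})]+[\hat h(S_{t+1})-\mathbb E_t\hat h(S_{t+1})]+O(\rho).$$

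Multiply by $a_t$ and sum the first bracket by parts. Every resulting term is of one of the three kinds, which proves (10). Since $S$ takes finitely many values, (10) also covers coefficients that depend on $S_t$, by expanding them in indicators.

*Step 2: averaging quadratic forms.* Let $N(\Pi)$ be a smooth symmetric matrix. We claim that

$$\zeta\,y_t^\top N(\Pi_t)y_t\simeq\zeta^2\operatorname{tr}(N\mathcal C)(\Pi_t). \tag{11}$$

Let $M(\Pi)$ solve $\mathcal H^\top M+M\mathcal H=N$, and put $\xi_{t+1}=Dy(w_t)n_{t+1}$. By (7),

$$\tilde y_t=y_t+O(\zeta),\qquad\tilde y_{t+1}=\tilde y_t-\zeta\mathcal Hy_t+\zeta\xi_{t+1}+O(\zeta\rho^2).$$

Lemma 4(b) gives $\Pi_{t+1}-\Pi_t=O(\zeta\rho)$. So $e_t=\tilde y_t^\top M(\Pi_t)\tilde y_t$ satisfies

$$e_{t+1}-e_t=-\zeta y_t^\top Ny_t+2\zeta\tilde y_t^\top M\xi_{t+1}+\zeta^2\xi_{t+1}^\top M\xi_{t+1}+O(\zeta\rho^3).$$

The left side and the second term on the right are $\simeq0$. In the third term, pass to the conditional mean, replace $w_t$ by $w_{\Pi_t}$, and apply (10). The result is $\zeta^2\operatorname{tr}(M\Omega)(\Pi_t)$. By (9), $\operatorname{tr}(M\Omega)=\operatorname{tr}(N\mathcal C)$, which proves (11).

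*Step 3: the surplus.* By (1), $\mathbb E_th_t^k=-A_k(\theta_t^k,s^k_{t,0})x_t^k$, where

$$A_k(\theta,s)=\phi(s)\big(\phi(s)-\gamma^L\mathbb E_\theta[\phi(s_L)\mid s_0=s]\big)^\top .$$

At $\theta^k_\star$, its stationary mean is $A_k$. In Lemma 4(b), replacing $H_t$ by $\mathbb E_tH_t$ discards a martingale difference of size $O(\zeta\rho)$. Then replacing $\tilde Q_t$ by $Q_t$ and $\theta_t$ by $\theta_\star$ costs $O(\zeta\rho^3)$. The remaining coefficients are $\zeta$ times quadratic forms in $y_t$, with increments $O(\zeta^2\rho)$. Hence (10) gives

$$\psi(\Pi_{t+1})-\psi(\Pi_t)\simeq-\frac\zeta K\sum_k\big\langle\operatorname{grad}\psi(\Pi_t),\ \operatorname{Sym}[Q_tA_kx_t^kx_t^{k\top}\Pi_t]\big\rangle .$$

By (11), we may replace $x_t^kx_t^{k\top}$ by $\zeta C_k(\Pi_t)$. The right side becomes $\zeta^2\langle\operatorname{grad}\psi,F\rangle(\Pi_t)$. Splitting $[t,t')$ into intervals of length at most $\zeta^{-2}$ finishes the proof. ∎

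## F Proof of Lemma 3 (Many Agents)

Write $\mathcal G=\mathcal G_0+\mathcal G_1$, where $\mathcal G_0X=cPX$ and $\mathcal G_1X=QXZ^\top Z/K$. The trace norm of $\mathcal G_1$ is $(d-p)\sum_j\nu_j\le C_0r$. Its derivative in any unit direction of $\mathbb G$ also has trace norm at most $C_0r$.

By (5), the operator $\mathcal C^0=\operatorname{diag}(C_k^0)$ solves (3) with $\mathcal G_0$ in place of $\mathcal G$. Its range lies in $\mathcal T$. So $\Delta=\mathcal C-\mathcal C^0$ satisfies

$$\mathcal H_0\Delta+\Delta\mathcal H_0^\top=\mathcal E:=\mathcal G\boldsymbol\Gamma\mathcal G-\mathcal G_0\boldsymbol\Gamma\mathcal G_0-\operatorname{Sym}[\mathcal G_1\mathcal A\mathcal C^0].$$

After expansion, every term of $\mathcal E$ contains $\mathcal G_1$. The other factors and their derivatives have operator norm at most $C_0$. Thus $\|\mathcal E\|_*+\|\mathcal E'\|_*\le C_0r$.

Now $\Delta=\int_0^\infty e^{-\tau\mathcal H_0}\mathcal Ee^{-\tau\mathcal H_0^\top}d\tau$, so (8) gives $\|\Delta\|_*\le C_0r$. The derivative $\Delta'$ solves the same equation with right side $\mathcal E'-\operatorname{Sym}[\mathcal H_0'\Delta]$, and $\|\mathcal H_0'\|\le C_0$. So $\|\Delta'\|_*\le C_0r$ as well.

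The trace norms of the diagonal blocks of a matrix sum to at most its trace norm. Substituting in (4) proves the lemma. ∎

## G Proofs of the Main Theorems

### G.1 Proof of Theorem 1

Apply Lemma 2 to the coordinate functions of $\Pi$. Since $F$ is Lipschitz, Gronwall's inequality gives

$$\|\Pi_{t+n}-\varphi_{n\zeta^2}(\Pi_t)\|\le C_\tau\varepsilon\qquad(t\ge t_1,\ \ n\le\tau\zeta^{-2},\ \ t+n\le\zeta^{-m}). \tag{12}$$

Part (a) follows from (12), Lemma 1 and $\zeta^2t_1\le\varepsilon$.

For (b), choose a small ball around $\Pi_\infty$ and a time $\tau_1$ such that every $\varphi_\tau$ with $\tau\ge\tau_1$ at least halves the distance to $\Pi_\infty$ on that ball. By (a), the iterates enter the ball within $O(\zeta^{-2})$ rounds. Let $e_j$ be their distance to $\Pi_\infty$ after $j$ further blocks of $\lceil\tau_1\zeta^{-2}\rceil$ rounds.

By (12), $e_{j+1}\le e_j/2+C\varepsilon$. So the block endpoints stay in the ball, and $e_j\le2^{-j}e_0+2C\varepsilon$. Within a block, (12) bounds the distance by $C(e_j+\varepsilon)$. Lemma 1 converts this bound on $\Pi_t$ into (6). ∎

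### G.2 Proof of Theorem 2

Substitution in (5) shows that

$$C_k^0=\frac{c\sigma_k^2}2B(B^\top A_kB)^{-1}B^\top,\qquad PA_kC_k^0=\frac{c\sigma_k^2}2P. \tag{13}$$

A tangent vector of $\mathbb G$ has the form $\operatorname{Sym}\Delta$ with $\Delta=Q\Delta\Pi$, and it moves $B$ by $\Delta B$. The derivative of $\Psi$ in this direction is

$$\frac2K\sum_k\sigma_k^2\big\langle QA_kB(B^\top A_kB)^{-1}B^\top\Pi,\ \Delta\big\rangle=-\frac2c\langle F^0,\operatorname{Sym}\Delta\rangle .$$

So $F^0=-\frac c2\operatorname{grad}\Psi$. By Lemma 3 and Young's inequality,

$$\langle\operatorname{grad}\Psi,F\rangle\le-\frac c4\|\operatorname{grad}\Psi\|^2+C_0r^2/K^2 .$$

Insert this in Lemma 2 with $\psi=\Psi$, and use that $\Psi$ is bounded on $\mathbb G$. ∎

### G.3 Proof of Theorem 3

The following lemma is proved in Appendix H.

**Lemma 5.** *Let $\mathcal R$ be a Morse function on $\mathbb G$ with a single local minimum $\Pi_0$. Let $F_0$ be a smooth field with $\langle\operatorname{grad}\mathcal R,F_0\rangle\le-b_0\|\operatorname{grad}\mathcal R\|^2$ for some $b_0>0$. If $F$ is smooth and $\eta'=\|F-F_0\|_{C^1}$ is small enough, then $F$ has a hyperbolic sink within $O(\eta')$ of $\Pi_0$, and this sink attracts almost every point.*

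Let $\bar C$ solve (5) with $(A,\Gamma)$, and put $F_0=-\operatorname{Sym}[QA\bar C\Pi]$. The solution of (5) is linear in $\Gamma_k$ and smooth in $(A_k,\Pi)$. Together with Lemma 3, this gives $\|F-F_0\|_{C^1}=O(\eta)$, uniformly in $K$.

Consider the Schur complement

$$A_\perp=A-AB^*(B^{*\top}AB^*)^{-1}B^{*\top}A .$$

It vanishes on $\mathcal B^*$, and on $\mathcal B^{*\perp}$ it is the inverse of $P_\perp^*A^{-1}P_\perp^*$.

Under either hypothesis, $Q(A-A_\perp)\bar C\Pi=0$. If $\Gamma$ is a multiple of $I$, then (13) gives $B^{*\top}A\bar C\Pi=0$. If $\mathcal B^*$ is invariant, then $QAB^*=0$. Also $A_\perp\bar C=A_\perp\Pi\bar C$. Therefore

$$F_0=-\operatorname{Sym}[(QA_\perp\Pi)(\Pi\bar C\Pi)].$$

Since $\Gamma\succ0$ and $\mathbb G$ is compact, $\Pi\bar C\Pi\succeq b_0\Pi$ for some $b_0>0$. The function $\mathcal R=\operatorname{tr}(A_\perp\Pi)$ has gradient $\operatorname{Sym}[QA_\perp\Pi]$, so the inequality in Lemma 5 holds.

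The critical points of $\mathcal R$ are the spans of $q$ eigenvectors of $A_\perp$ in $\mathcal B^{*\perp}$. At such a point, the Hessian eigenvalues are proportional to the differences between unselected and selected eigenvalues. Hence $\mathcal R$ is Morse, and its only local minimum is $\Pi_{\rm top}$.

Lemma 5 gives the sink $\Pi_\infty$. By (R1), $\Phi(w_0)$ lies in its basin for almost every admissible $w_0$. Now apply Theorem 1(b). ∎

### G.4 Proof of Theorem 4

Multiply $X$ on the right by an orthogonal matrix that diagonalizes $Z^\top Z/K$. This leaves $\mathcal A$, $\boldsymbol\Gamma$ and $\sum_kC_k$ unchanged. Equation (3) splits into

$$G_jAC_j+C_jAG_j=\sigma^2G_j^2\quad\text{on }\operatorname{ran}G_j,\qquad G_j=cP+\nu_jQ .$$

Put $N=QAP$, which equals $QA\Pi$ by invariance. Let $a_\pm$ be the extreme eigenvalues of $A$. We claim that

$$\langle N,QAC_j\Pi\rangle=\frac{c\sigma^2}2\chi_j\,m_j\|N\|_F^2\quad\text{for some }m_j\in[1/a_+,1/a_-]. \tag{14}$$

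For $\nu_j=0$, this follows from (13). For $\nu_j>0$, drop the index $j$. The Lyapunov equation says that $Y=\sigma^{-2}GAC-G^2/2$ is skew. Thus

$$AC=\sigma^2(G/2+G^{-1}Y),\qquad QACP=\frac{\sigma^2}\nu QYP .$$

Symmetry of $ACA$ gives

$$\mathcal W(Y):=G^{-1}YA+AYG^{-1}=\tfrac12(AG-GA)=\frac{c-\nu}2\hat N,\qquad\hat N=N-N^\top .$$

The operator $\mathcal W=A\otimes G^{-1}+G^{-1}\otimes A$ is self-adjoint. It satisfies $a_-\mathcal W_0\preceq\mathcal W\preceq a_+\mathcal W_0$, where $\mathcal W_0(Y)=G^{-1}Y+YG^{-1}$. Moreover, $\mathcal W_0\hat N=(c^{-1}+\nu^{-1})\hat N$. Inverting the inequalities gives

$$\langle\hat N,\mathcal W^{-1}\hat N\rangle=m\,\frac{c\nu}{c+\nu}\cdot2\|N\|_F^2\quad\text{for some }m\in[1/a_+,1/a_-].$$

Since $Y$ is skew,

$$\langle N,QAC\Pi\rangle=\frac{\sigma^2}{2\nu}\langle\hat N,Y\rangle=\frac{\sigma^2(c-\nu)}{4\nu}\langle\hat N,\mathcal W^{-1}\hat N\rangle .$$

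This proves (14).

For $\mathcal R=\operatorname{tr}(A\Pi)$, whose gradient is $\operatorname{Sym}N$, we obtain

$$\langle\operatorname{grad}\mathcal R,F\rangle=-\frac{c\sigma^2}{2K}\Big(\sum_j\chi_jm_j\Big)\|\operatorname{grad}\mathcal R\|^2 .$$

The sum lies between $\chi_+/a_+-\chi_-/a_-$ and $\chi_+/a_--\chi_-/a_+$. It is uniformly positive if $\chi_+>\kappa\chi_-$, and uniformly negative if $\chi_->\kappa\chi_+$. Apply Lemma 5 with $F_0=F$ to $\mathcal R$ or to $-\mathcal R$, and conclude as in G.3.

Item 1 is immediate for $r=0$. For $r\ge1$, it follows from $\chi_+\ge K-r$ and $\chi_-<r$. Item 2 follows from $(\chi_+,\chi_-)\to(K-r,r)$ as $c\to0$. In item 3 there is only one $\chi_j$. At $c=\nu_1$ we have $Y=0$, so $F=0$. ∎

### G.5 Proof of Corollary 1

Write (9) in blocks and divide its $(\vartheta,\vartheta)$ block by $c_\theta$. The resulting linear system is smooth in $(\Pi,c_\theta)$. At $c_\theta=0$ it reads

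$$\operatorname{Sym}[\mathcal H_0\mathcal C_{XX}]=\mathcal G\boldsymbol\Gamma\mathcal G,\qquad\mathcal H_0\mathcal C_{X\vartheta}=0,\qquad\operatorname{Sym}[D_1\mathcal C_{X\vartheta}+D_2\mathcal C_{\vartheta\vartheta}]=0 .$$

This system is block triangular and invertible, and its first equation is (3). So its solution is jointly smooth near $c_\theta=0$, and the actor changes $F$ by $O(c_\theta)$ in $C^1$. Include this perturbation in Young's inequality in G.2, and in Lemma 5 in G.3 and G.4. ∎

## H Additional Supporting Propositions and Lemmas

### H.1 Proof of Lemma 5

Work in a chart at a critical point of $\mathcal R$ with Hessian $N$. Expanding the hypothesis to first order shows that $F_0$ vanishes there. At second order it gives $NM+M^\top N\prec0$ for $M=DF_0$. By (R3), this zero is hyperbolic, and it is a sink only at $\Pi_0$. For small $\eta'$, the field $F$ has a zero of the same type within $O(\eta')$ of each critical point.

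Using cut-off translations in the charts, choose a diffeomorphism $h$ that sends these zeros to the critical points and is $O(\eta')$-close to the identity in $C^2$. At displacement $\xi$ from one of the zeros, the derivative of $\mathcal R\circ h$ along $F$ is

$$\xi^\top NM\xi+O\big((\eta'+\|\xi\|)\|\xi\|^2\big).$$

This is negative on a punctured neighborhood of fixed size. Outside these neighborhoods, the derivative is negative for small $\eta'$ by compactness.

So every orbit converges to one of finitely many zeros. The stable manifolds of the zeros that are not sinks have positive codimension, and are therefore null. ∎

### H.2 Proof of Proposition 1

Along the mean dynamics, $\frac12\frac d{d\tau}\|v^k\|^2=c\,v^{k\top}A_k(z^k-v^k)$. This is negative when $\|v^k\|>\kappa\|z^k\|$, so forward orbits stay in compact subsets of $\mathcal N$.

Write $V=BW$. Represent a tangent vector by $(\dot B,\dot W)=(\Delta,Y)$ with $P\Delta=0$. In the metric $\|\Delta\|_F^2+\|Y\|_F^2/(cK)$, the mean dynamics are the gradient flow of $\mathcal L=\langle X,\mathcal AX\rangle/(2K)$. By (R2), it suffices to rule out a critical point with $X\ne0$ and positive semidefinite Hessian.

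At such a point, $G=\mathcal AX$ is nonzero, and $PG=0$ and $GW^\top=0$. Let $u$ and $v$ be top left and right singular vectors of $G$. Let $n\in\mathbb R^p$ be a unit vector minimizing $\|n^\top W\|$, and call the minimum $\varsigma$. Take $\Delta=un^\top$ and $Y=-\alpha nv^\top$, with $\alpha=\|G\|_{\rm op}/a_+$. Along $(B+\tau\Delta)(W+\tau Y)$,

$$0\le K\mathcal L''\le a_+(\varsigma^2+\alpha^2)-2\alpha\|G\|_{\rm op}=a_+\varsigma^2-\|G\|_{\rm op}^2/a_+ .$$

Thus $0<\|G\|_{\rm op}\le a_+\varsigma$, and $W$ has rank $p$.

If the $A_k$ are equal, then $GW^\top=0$ gives $BWW^\top=ZW^\top$. The left side has rank $p>r$, a contradiction.

In general, $P_\perp X=-P_\perp Z$ has rank at most $r$, so

$$a_-\|X\|_F^2\le\langle G,X\rangle=\langle G,P_\perp X\rangle\le a_+\varsigma\sqrt r\,\|X\|_F .$$

By Eckart–Young, $\|X\|_F\ge\varsigma\sqrt{p-r}$. Hence $p\le(1+\kappa^2)r$, contrary to the hypothesis. ∎
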